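# Conjugates of Unitarily Invariant Matrix Functions by Induction on Rank

Claude

*Autonomous unpublished manuscript*

Lewis showed that Fenchel conjugation of an absolutely symmetric function commutes with composition with the singular value map. His proof quotes von Neumann's trace inequality, which contains the whole difficulty. We prove the formula in full generality from the singular value decomposition and the Cauchy–Schwarz inequality. The argument has one inductive step: of two matrices, take the one of larger rank and lower its nonzero singular values until one of them vanishes. One further chain of inequalities gives the case of equality, and hence Lewis's subdifferential formula.

*Keywords:* unitarily invariant function, Fenchel conjugate, subdifferential, singular values, trace inequality.

*Mathematics Subject Classification:* Primary: 15A42, 49J52. Secondary: 15A60, 90C25.

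## 1. Introduction

Let $\mathbb{C}^{m\times n}$ carry the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{trace}XY^*$. Put $q=\min\{m,n\}$, and let $\sigma(X)\in\mathbb{R}^q$ list the singular values of $X$ in nonincreasing order. The functions of $X$ that are unaffected by unitary factors on either side are the composites $f\circ\sigma$ with $f$ *absolutely symmetric*, that is, independent of the order and signs of its arguments. The main theorem of Lewis's paper [5, Thm 2.4] asserts that every such $f:\mathbb{R}^q\to[-\infty,+\infty]$, convex or not, satisfies

$$(f\circ\sigma)^*=f^*\circ\sigma. \tag{1.1}$$

Lewis deduces this from von Neumann's inequality [9],

$$\langle X,Y\rangle\le\langle\sigma(X),\sigma(Y)\rangle, \tag{1.2}$$

and the later abstract treatments [6], [2] take such an inequality as an axiom. Conversely, (1.1) for the indicator function of the signed permutations of $\sigma(X)$ gives back (1.2), by the scalar rearrangement inequality. A simpler proof of (1.1) must therefore simplify the proof of (1.2).

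Several proofs of (1.2) are known. Von Neumann maximized over unitary matrices and analyzed the optimality conditions. Mirsky [7] used doubly stochastic matrices, and Léka [4, §4.1] used the extreme points of weighted Ky Fan balls. The shortest earlier proof we know is the *layer argument*, usually attributed to Grigorieff [3] (see [1, Cor 3.8 and Lemma 3.9] for a recent variant). It expands both matrices as nonnegative combinations

$$X=\sum_k a_kP_k,\qquad Y=\sum_l b_lQ_l,$$

where $P_k$ and $Q_l$ are partial isometries of ranks $k$ and $l$. It then proves $\langle P_k,Q_l\rangle\le\min\{k,l\}$, and finally identifies $\sum_{k,l}a_kb_l\min\{k,l\}$ with the right side of (1.2).

Our proof shortens the layer argument, from which it takes the partial isometry and the final use of Cauchy–Schwarz. Removing a single layer $P_k$ from $X$ calls for the estimate

$$\langle P_k,Y\rangle\le\sigma_1(Y)+\dots+\sigma_k(Y).$$

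In general this is Ky Fan's maximum principle, but it is immediate when $\operatorname{rank}Y\le k$. Our observation is that *only this immediate case arises if we always remove the last nonzero layer of the matrix of larger rank*. The two layer expansions, the double sum and its evaluation then become unnecessary, and what remains is the single identity (2.2) below. We have not seen this induction elsewhere.

Section 2 contains the complete proof of (1.1). In Section 3 we recover the accompanying characterizations of subgradients and convexity [5, Cors 2.5 and 2.6]. The first needs the case of equality in (1.2), which [5] also quotes. Rather than tracing equality through the proof, as in [10, §2.2] for example, we decompose $X+Y$. That device is not ours: we recall it from Lewis's work on normal decomposition systems [6]. We reduce its use to one chain of inequalities, which also covers approximate equality.

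All the arguments apply unchanged to real matrices, with orthogonal factors in place of unitary ones.

## 2. Conjugates of functions of the singular values

Write $\mathcal U_n$ for the group of $n\times n$ unitary matrices. For $\gamma\in\mathbb{R}^q$, let $\operatorname{Diag}\gamma$ be the $m\times n$ matrix with diagonal $\gamma$ and zeros elsewhere, and let $\hat\gamma$ be the nonincreasing rearrangement of $(|\gamma_1|,\dots,|\gamma_q|)$. Absolute symmetry of $f$ means that $f(\hat\gamma)=f(\gamma)$ for all $\gamma$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix.

Every matrix has a singular value decomposition $X=V(\operatorname{Diag}\sigma(X))U$, with $U\in\mathcal U_n$ and $V\in\mathcal U_m$. For any unitary $U,V$ and any $\gamma,\mu\in\mathbb{R}^q$, the definitions give

$$\sigma\big(V(\operatorname{Diag}\gamma)U\big)=\hat\gamma,\qquad \big\langle V(\operatorname{Diag}\gamma)U,\;V(\operatorname{Diag}\mu)U\big\rangle=\langle\gamma,\mu\rangle. \tag{2.1}$$

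**Theorem 2.1. (von Neumann)** *All matrices $X,Y\in\mathbb{C}^{m\times n}$ satisfy*

$$\Delta(X,Y):=\langle\sigma(X),\sigma(Y)\rangle-\langle X,Y\rangle\ \ge\ 0.$$

**Proof.** We use induction on $\operatorname{rank}X+\operatorname{rank}Y$. Since $\Delta$ is symmetric, we may assume that $r=\operatorname{rank}X\ge\operatorname{rank}Y$. The case $r=0$ is trivial. Otherwise, take singular value decompositions

$$X=\sum_{i=1}^r\sigma_i(X)\,v_iu_i^*,\qquad Y=\sum_{i=1}^r\sigma_i(Y)\,z_iw_i^*,$$

in which each of the four families of vectors is orthonormal. Put $P=\sum_{i=1}^r v_iu_i^*$ and $t=\sigma_r(X)>0$. The singular values of $X-tP$ are the numbers $\sigma_i(X)-t$ for $i\le r$, followed by zeros. Hence $X-tP$ has rank less than $r$, and

$$\Delta(X,Y)=\Delta(X-tP,\,Y)+t\sum_{i=1}^r\sigma_i(Y)\big(1-\operatorname{Re}z_i^*Pw_i\big). \tag{2.2}$$

The first term on the right is nonnegative by induction. Each summand is nonnegative by Cauchy–Schwarz, because $\|z_i\|=1$ and $\|Pw_i\|^2=\sum_{j=1}^r|u_j^*w_i|^2\le1$. □

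The *conjugate* of an extended-real-valued function $g$ on a Euclidean space is $g^*(y)=\sup_x\{\langle x,y\rangle-g(x)\}$.

**Theorem 2.2. (Lewis's Conjugacy Formula)** *Every absolutely symmetric function $f:\mathbb{R}^q\to[-\infty,+\infty]$ satisfies $(f\circ\sigma)^*=f^*\circ\sigma$ on $\mathbb{C}^{m\times n}$.*

**Proof.** Fix a matrix $Y$ with singular value decomposition $V(\operatorname{Diag}\sigma(Y))U$, and consider the inequality

$$\langle X,Y\rangle-f(\sigma(X))\ \le\ \langle\gamma,\sigma(Y)\rangle-f(\gamma).$$

Given any $X$, it holds for $\gamma=\sigma(X)$, by Theorem 2.1. Given any $\gamma$, it holds with equality for $X=V(\operatorname{Diag}\gamma)U$, by (2.1) and absolute symmetry. So the supremum of the left side over $X$ equals the supremum of the right side over $\gamma$. These suprema are $(f\circ\sigma)^*(Y)$ and $f^*(\sigma(Y))$. □

Infinite values of $f$ need no separate treatment, since they are only ever subtracted from real numbers.

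## 3. Subdifferentials and convexity

To identify subgradients we need to know when $\Delta$ vanishes. Two applications of Theorem 2.1 settle this.

**Lemma 3.1. (Simultaneous Decomposition)** *Let $X,Y\in\mathbb{C}^{m\times n}$, take any singular value decomposition $X+Y=V(\operatorname{Diag}\sigma(X+Y))U$, and put*

$$\tilde X=V(\operatorname{Diag}\sigma(X))U,\qquad \tilde Y=V(\operatorname{Diag}\sigma(Y))U.$$

*Then $\|X-\tilde X\|^2$ and $\|Y-\tilde Y\|^2$ are each at most $2\Delta(X,Y)$. Consequently $\Delta(X,Y)=0$ exactly when some $U\in\mathcal U_n$ and $V\in\mathcal U_m$ satisfy*

$$X=V(\operatorname{Diag}\sigma(X))U\quad\text{and}\quad Y=V(\operatorname{Diag}\sigma(Y))U. \tag{3.1}$$

**Proof.** Since $\sigma(\tilde X)=\sigma(X)$, Theorem 2.1 and (2.1) give

$$\langle X,X+Y\rangle\le\langle\sigma(X),\sigma(X+Y)\rangle=\langle\tilde X,X+Y\rangle\le\langle\tilde X,X\rangle+\langle\sigma(X),\sigma(Y)\rangle.$$

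Thus $\|X\|^2-\langle\tilde X,X\rangle\le\Delta(X,Y)$. The left side equals $\frac12\|X-\tilde X\|^2$, because $\|\tilde X\|=\|X\|$. Exchanging $X$ and $Y$, with the same $U$ and $V$, gives the other bound. Hence $\Delta(X,Y)=0$ implies (3.1), and the converse follows from (2.1). □

The constant $2$ cannot be lowered: take $m=n=1$, $X=U=1$ and $Y=V=-1$.

If a function $g$ with values in $(-\infty,+\infty]$ is finite at $x$, then $g(x)+g^*(y)-\langle x,y\rangle\ge0$ for all $y$, by the definition of $g^*$. The *subdifferential* $\partial g(x)$ consists of those $y$ for which equality holds.

We also note that if $f$ is absolutely symmetric, then

$$f^*(\hat\mu)=f^*(\mu)\quad\text{for all }\mu\in\mathbb{R}^q. \tag{3.2}$$

Indeed, $\hat\mu=Q\mu$ for a signed permutation matrix $Q$, and $Q$ preserves both $f$ and the inner product.

**Corollary 3.2. (Subgradients)** *Let $f:\mathbb{R}^q\to(-\infty,+\infty]$ be absolutely symmetric and finite at $\sigma(X)$. Then $Y\in\partial(f\circ\sigma)(X)$ exactly when $\sigma(Y)\in\partial f(\sigma(X))$ and* (3.1) *holds for some unitary $U$ and $V$. Moreover,*

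$$\partial(f\circ\sigma)(X)=\big\{V(\operatorname{Diag}\mu)U\ \big|\ \mu\in\partial f(\sigma(X)),\ U\in\mathcal U_n,\ V\in\mathcal U_m,\ X=V(\operatorname{Diag}\sigma(X))U\big\}.$$

**Proof.** By the Conjugacy Formula,

$$f(\sigma(X))+(f\circ\sigma)^*(Y)-\langle X,Y\rangle=\Big[f(\sigma(X))+f^*(\sigma(Y))-\langle\sigma(X),\sigma(Y)\rangle\Big]+\Delta(X,Y).$$

Both terms on the right are nonnegative, so the left side vanishes exactly when both do. With Lemma 3.1, this proves the first assertion and the inclusion $\subset$.

Now let $Y=V(\operatorname{Diag}\mu)U$ belong to the set on the right. The Conjugacy Formula, (2.1) and (3.2) give

$$f(\sigma(X))+(f\circ\sigma)^*(Y)=f(\sigma(X))+f^*(\mu)=\langle\sigma(X),\mu\rangle=\langle X,Y\rangle,$$

so $Y\in\partial(f\circ\sigma)(X)$. □

The last corollary uses one standard fact from convex analysis: every convex, lower semicontinuous function $f:\mathbb{R}^q\to(-\infty,+\infty]$ satisfies $f^{**}=f$ [8, Thm 12.2].

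**Corollary 3.3. (Convexity)** *An absolutely symmetric function $f:\mathbb{R}^q\to(-\infty,+\infty]$ is convex and lower semicontinuous exactly when $f\circ\sigma$ is.*

**Proof.** Suppose that $f$ has both properties. By (3.2) the Conjugacy Formula applies to $f^*$, giving $f\circ\sigma=f^{**}\circ\sigma=(f^*\circ\sigma)^*$. Every conjugate is convex and lower semicontinuous. Conversely, $f$ is the composite of $f\circ\sigma$ with the linear map $\operatorname{Diag}$, so it inherits both properties. □

**Example 3.4.** (Unitarily invariant norms [9].) Let $g$ be an absolutely symmetric norm on $\mathbb{R}^q$. The function $g\circ\sigma$ is absolutely homogeneous and positive away from zero. It is convex by Corollary 3.3, so it is a norm. Now apply the Conjugacy Formula to the function that is $0$ on the unit ball of $g$ and $+\infty$ elsewhere. The result is von Neumann's identity for the dual norms, $(g\circ\sigma)^D=g^D\circ\sigma$.
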